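# A Square-Root Law for the Invasion Error in Semi-Supervised Learning under Class Distribution Mismatch

Claude

*Autonomous unpublished manuscript*

***Abstract*— Existing theory for semi-supervised learning (SSL) under class distribution mismatch bounds the risk through a pseudo-labeling error plus an invasion error caused by unknown categories. We ask how much invasion error is unavoidable, and determine it exactly. Suppose that, under the target marginal, $N$ classifiers approximate every hypothesis of a $K$-class problem to within $\gamma$. Suppose also that the unlabeled data contain $\beta$ arbitrary instances per target instance. As the number $m$ of labels grows, the minimax risk tends to the nonnegative solution $\Phi\ge\gamma$ of $\Phi(\Phi-\gamma)=(1-1/K)\gamma\beta$, capped at the error of guessing. Hence the invasion error vanishes with $\gamma$ at every mismatch proportion below 100%, but only like $\sqrt{\gamma\beta}$. The remainder has exact order $\sqrt{\Phi\ln N/m}+\ln N/m$. For classes of metric entropy $\gamma^{-\alpha}$ we find the minimax rate uniformly in $\beta$: any fixed positive mismatch changes it from $m^{-1/(\alpha+1)}$ to $(m\ln m)^{-1/(2\alpha+1)}$. The unknown categories are never assumed to be detectable.**

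***Index Terms*—Semi-supervised learning, class distribution mismatch, invasion error, minimax risk, metric entropy.**

## I. Introduction

Unlabeled data save labels by showing which hypotheses behave alike. A very large class may collapse, under the target marginal, to a short list of candidate pseudo-labelers, and a few labels then select a good one. Under class distribution mismatch the unlabeled data also contain unknown categories. The class need not collapse on those instances, and the learner is not told which they are.

Du et al. [1] analyze this setting by splitting the SSL error into a *pseudo-labeling error* and an *invasion error*. The latter is governed by the weights that unknown instances receive. Their analysis gives upper bounds, and they name as a limitation the case where unknown and target instances are hard to tell apart. This raises a question.

*If pseudo-labeling error $\gamma$ is attainable with clean unlabeled data, how much invasion error must the best algorithm pay with mismatched data?*

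Let $\beta$ be the mismatch odds, so that the mismatch proportion is $\beta/(1+\beta)$. Put $c=1-1/K$. We show that the optimal total error is

$$\Phi(\gamma,\beta)=\frac{\gamma+\sqrt{\gamma^2+4c\gamma\beta}}{2},\tag{1}$$

or $c$ if that is smaller. Equivalently, the invasion error $I=\Phi-\gamma$ satisfies

$$I\,(I+\gamma)=c\gamma\beta.\tag{2}$$

Unknown categories therefore act by amplifying the pseudo-labeling error. Our contributions are the following.

i) We prove that (1) is the exact limit of the minimax risk, and give matching bounds for the remainder. The limit persists under label noise and extends to other bounded losses.

ii) We determine the minimax rate under polynomial metric entropy for all $m$ and $\beta$, including the logarithmic factor.

iii) We attain the same limit from a finite unlabeled sample, and also without knowing the parameters. We further convert any guarantee for clean unlabeled data into an essentially unimprovable guarantee under mismatch.

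Section II discusses earlier work. Section III states the results, Section IV applies them, and Section V concludes. All proofs are in the Appendix.

## II. Related Work

### A. SSL under Class Distribution Mismatch

Practical methods mostly try to detect unknown instances and reduce their weights [2]–[4]. The bounds of [1] justify this design through the weighted empirical loss of a given method. We keep the data model of [1] and optimize over all learners. Our $\gamma$ and $I$ are algorithm-independent counterparts of its two error terms.

### B. Theory of SSL

Knowing the marginal is the usual idealization of abundant clean unlabeled data [5]. Benedek and Itai [6] showed that covering numbers then govern the label complexity. Without that knowledge small covers do not suffice, as shown by Dudley et al. [7], Darnstädt et al. [8] and Golovnev et al. [9]. These are the cases $\beta=0$ and $\beta=\infty$ of our problem. Our lower bound adapts the hidden-coordinate construction of [7]–[9].

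Known positive results between these extremes assume, for example, a totally bounded family of marginals [10], an estimable disagreement metric [11], or learnability under a dominating distribution [12]. None of them gives a bound in terms of $(N,\gamma,\beta)$ alone. Applying [6] directly to the contaminated distribution gives the limit $\gamma+\beta$. That bound does not vanish with $\gamma$, and it is vacuous once half of the unlabeled data are unknown.

Darnstädt and Simon [13] use priors over marginals to compete with a known-marginal learner on most marginals. Dughmi and Pour [14], [15] compete with guarantees that can be certified from clean unlabeled data. The pooling of labeled, unlabeled and test instances in our Theorem 4 also appears in [15].

### C. Learning from Contaminated Data

A small trusted sample together with a large untrusted one is the semi-verified model of Charikar et al. [16]. Blanc [17] obtains exact optimal errors when the *labeled* sample is corrupted. Like us, he uses the minimax theorem and randomized predictions. His sample sizes scale with the VC dimension, and with that many clean labels our problem would need no unlabeled data.

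We also use exponential weights [18], the random covers of Hopkins et al. [19], and the fact that a posterior draw is exchangeable with the truth, often called the Nishimori identity. To our knowledge, the law (1) and the rates below are new.

## III. The Exact Price of Mismatch

### A. Preliminaries and Problem Definition

**Preliminaries.** Let $\mathcal Z$ be the input space, containing both target and unknown instances. Let $\mathcal Y=\mathbb Z_K$ with $K\ge2$, and let $\mathcal H\subseteq\mathcal Y^{\mathcal Z}$. Except in Theorem 4(i), $\mathcal Z$ is finite. No bound depends on its size.

The labeled data are $m\ge1$ independent draws from the target marginal $\rho_X$, labeled by some $h^*\in\mathcal H$. The risk of a classifier $g$, which here equals its excess risk, is $\mathcal L(g)=\rho_X(g\ne h^*)$.

A *$\gamma$-cover* is a set $G\subseteq\mathcal Y^{\mathcal Z}$ such that each $h\in\mathcal H$ has some $g\in G$ with $\rho_X(g\neq h)\le\gamma$. Its least size is $\mathcal N(\gamma,\rho_X)$. Thus a cover is a list of pseudo-labelers, the best of which has error at most $\gamma$.

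**Problem Definition.** The unlabeled data follow $\rho_U=(\rho_X+\beta\rho_{X_u})/(1+\beta)$, where $\rho_{X_u}$ is arbitrary. Until Subsection III-E, the learner knows $\mathcal H$, the parameters, and the measure $\mu=(1+\beta)\rho_U$. It does not know $\rho_X$. It may randomize and may output any classifier.

Our upper bounds use only $\rho_X\le\mu$, so $\beta$ may be an overestimate. In our lower bounds $\rho_X$ and $\rho_{X_u}$ have disjoint supports, as befits distinct categories. The minimax risk is

$$\mathcal R_m(N,\gamma,\beta)=\sup_{\mathcal Z,\mathcal H,\mu}\ \inf_{\hat h}\ \sup_{\substack{\rho_X\le\mu,\ \mathcal N(\gamma,\rho_X)\le N\\ h^*\in\mathcal H}}\mathbb E\,\mathcal L(\hat h),\tag{3}$$

where $\mu$ has mass $1+\beta$ and an empty supremum is zero. It is the best guarantee expressible through $m,N,\gamma,\beta$. We write $\Phi=\Phi(\gamma,\beta)$ and

$$r=\frac{\ln N}{m+1},\qquad B(\phi,r)=\phi+\sqrt{2\phi r}+r.$$

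### B. Upper Bound for the Risk

The supporting lemma covers sampling both with and without replacement. A *scenario* $\theta$ consists of a target $h_\theta\in\mathcal H$ and an exchangeable law on $\mathcal Z^{m+1}$ for the labeled instances and the test instance. Let $p_\theta(\cdot\mid\mathbf v)$ be the law of one coordinate given that the others equal $\mathbf v$.

**Lemma 1.** *Let $\Theta$ be a set of scenarios. Assume the following whenever $\mathbf v$ has positive probability under $\theta\in\Theta$.*

*(A1) $p_\theta(\cdot\mid\mathbf v)\le\mu(\cdot\mid\mathbf v)$, where the measure $\mu(\cdot\mid\mathbf v)$ has mass at most $1+\beta$ and does not depend on $\theta$.*

*(A2) There are a list $G_\theta$ of at most $N$ classifiers and members $g_\theta^h\in G_\theta$, chosen independently of $\mathbf v$, with $p_\theta(g_\theta^h\ne h\mid\mathbf v)\le\gamma$ for all $h\in\mathcal H$.*

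*Then a single learner has error probability at most $B(\Phi,r)$ in every scenario.*

**Theorem 1.** *(Upper bound). For all $N\ge1$, $\gamma\in[0,1]$ and $\beta\ge0$,*

$$\mathcal R_m(N,\gamma,\beta)\le\min\Big\{c,\ \underbrace{\gamma}_{\text{Pseudo-labeling}}+\underbrace{(\Phi-\gamma)}_{\text{Invasion}}+\underbrace{\sqrt{2\Phi r}+r}_{\text{Estimation}}\Big\}.\tag{4}$$

***Remark* 1.** The difficulty is that the good cover depends on the unknown $\rho_X$, and arbitrarily many candidate marginals may fit under $\mu$. Against a given prior on scenarios, our learner has two components.

**i) Pseudo-labels.** It draws one scenario from the posterior and borrows its cover. The borrowed marginal may be far from the true one.

**ii) Adaptive weights.** It trusts the borrowed pseudo-label with probability $w=\min\{1,\lambda u\}$ and guesses otherwise. Here $u$ is a leave-one-out estimate of $\rho_X(x)/\mu(x)$, and $\lambda$ depends only on $\gamma$, $\beta$ and $K$.

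### C. Matching Lower Bound

Fix $t\in(0,1]$, $\delta\in[0,1/2]$, integers $k,M\ge1$, and a set $\Sigma$ equal to $\{0\}$ or $\mathcal Y^k$. Put $u=t/(t+\beta)$. Define a law $\psi$ on $\mathcal Y$ and a law $\nu$ on $\mathcal Y\cup\{*\}$ by

$$\psi(y)=\frac{1-\delta}{K}+\delta\,\mathbf 1\{y=0\},\qquad \nu(y)=u\psi(y),\qquad\nu(*)=1-u.$$

The space $\mathcal Z$ consists of one point $x_\circ$ and the *active* points $(a,\xi)$, where $a\in[k]$ is a block and $\xi\in(\mathcal Y\cup\{*\})^M$. Set

$$\mu(x_\circ)=1-t,\qquad\mu(a,\xi)=\frac{t+\beta}{k}\prod_{j=1}^M\nu(\xi_j).$$

Let $\rho_i$ be the restriction of $\mu$ to $\{x_\circ\}\cup\{\xi_i\ne*\}$. It has mass one, and the other points are its unknown instances. The hypotheses are

$$h_{j,\sigma}(x_\circ)=0,\qquad h_{j,\sigma}(a,\xi)=\sigma_a+\xi_j\qquad(j\in[M],\ \sigma\in\Sigma),$$

with $*$ read as $0$.

In the *true experiment*, $i$ and $\sigma$ are uniform, the marginal is $\rho_i$, and the target is $h_{i,\sigma}$. Each of the $m+1$ instances is active with probability $t$. An active instance has a uniform block $a$, a variable $\zeta\sim\psi$, the label $\sigma_a+\zeta$, and $\xi_i=\zeta$. The *null experiment* keeps the blocks and labels but redraws every vector $\xi$ independently from $\nu^{M}$.

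**Lemma 2.** *(a) Under each $\rho_i$ there is a cover of size at most $2|\Sigma|$ and radius $c(1-\delta)t^2/(t+\beta)$.*

*(b) Condition on $\sigma$, on which instances are active, and on their $a$ and $\zeta$. If $T$ instances are active, the total variation distance between the laws of the vectors $\xi$ in the two experiments is at most*

$$\frac1{2\sqrt M}\Big(\frac{K}{u(1-\delta)}\Big)^{T/2}.$$

**Theorem 2.** *(Exact limit and remainder). For all $N\ge2$ and $m\ge1$, we have $\mathcal R_m(N,\gamma,\beta)\ge\min\{c,\Phi\}$. Consequently*

$$\lim_{m\to\infty}\mathcal R_m(N,\gamma,\beta)=\min\{c,\Phi(\gamma,\beta)\}.\tag{5}$$

*If $N\ge2K$, $r\le1$ and $\Phi\le4c/5$, then, with constants depending only on $K$,*

$$\mathcal R_m(N,\gamma,\beta)-\Phi\ \asymp\ \sqrt{\Phi r}+r.\tag{6}$$

**Corollary 1.** *i) Let the labels be arbitrarily noisy, and let $\mathcal L^*$ be the least misclassification probability in $\mathcal H$. Some learner has excess risk at most $\Phi+\sqrt{2(\Phi+1)r}+r$. Hence (5) also holds for the excess risk.*

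*ii) In the noise-free model, measure risks and covers by any loss $\ell:\mathcal Y^2\to[0,1]$ with $\ell(y,y)=0$. Suppose $c_\ell=\min_{Q}\max_y\mathbb E_{\hat y\sim Q}\,\ell(\hat y,y)$ is positive. Then (4) and (5) hold with $c_\ell$ in place of $c$, both there and in (1).*

***Remark* 2.** By (2), $I$ is within a factor of two of $\min\{c\beta,\sqrt{c\gamma\beta}\}$. An invasion term proportional to the amount of unknown data is therefore accurate only while $\beta\lesssim\gamma$. The guarantee beats guessing exactly when $\gamma(1+\beta)<c$.

**Summary of Theorems 1 and 2.** To reach error $\epsilon<c$, a learner with clean unlabeled data needs a cover of radius $\epsilon$. Under mismatch the required radius is exactly $\epsilon^2/(\epsilon+c\beta)$. Given such a cover, the number of labels has no further dependence on $\beta$.

### D. Minimax Rates under Polynomial Entropy

Finer covers are larger, so the change of radius has a cost in labels. Define $\mathcal R_m^{(\alpha)}(\beta)$ as in (3), with the covering constraint replaced by

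$$\ln\mathcal N(\gamma,\rho_X)\le\gamma^{-\alpha}\quad\text{for all }\gamma\in(0,1].$$

**Theorem 3.** *(Rates for every mismatch level). Let $\alpha>0$ and $\varepsilon_m=m^{-1/(\alpha+1)}$. For all $m\ge1$ and $\beta\ge0$, with constants depending only on $\alpha$ and $K$,*

$$\mathcal R_m^{(\alpha)}(\beta)\asymp\min\Big\{1,\ \varepsilon_m+\Big(\frac{\beta^\alpha}{m\ln(e+\beta/\varepsilon_m)}\Big)^{\frac1{2\alpha+1}}\Big\}.\tag{7}$$

***Remark* 3.** Formula (7) has three consequences.

**i) Harmless mismatch.** The clean rate $\varepsilon_m$ survives if and only if $\beta=O(\varepsilon_m)$.

**ii) Fixed mismatch.** Every fixed $\beta>0$ gives the rate $(m\ln m)^{-1/(2\alpha+1)}$. Apart from the logarithm, this is the clean rate for entropy exponent $2\alpha$.

**iii) Overwhelming mismatch.** The risk tends to zero if and only if $\beta=o\big((m\ln m)^{1/\alpha}\big)$. This allows the mismatch proportion to approach 100%.

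### E. Finite-Sample and Prior-Free Upper Bounds

Below, $C$ is an absolute constant, and $d$ is the VC dimension of the sets $\{(x,y):h(x)\ne y\}$, $h\in\mathcal H$. As in [1], $n$ counts all training instances and $s$ counts those from target categories.

**Theorem 4.** *Suppose $\mathcal N(\gamma,\rho_X)\le N$.*

*(i) (Finite unlabeled sample). Let $\mathcal Z$ be any measurable space, $\mathcal H$ countable, and all classifiers measurable. Let the unlabeled data consist of $s-m$ independent draws from $\rho_X$ and $n-s\le\beta(s-m)$ other instances, arbitrary but independent of the target draws. For each $\epsilon\in(0,1)$, a learner knowing only $\mathcal H,N,\gamma,\beta,\epsilon$ achieves*

$$\mathbb E\,\mathcal L(\hat h)\le B\big(\Phi(\gamma+\epsilon,\beta),r\big)+\epsilon\quad\text{whenever}\quad s\ge C\,\frac{d+\ln(2N/\epsilon)}{\epsilon^2}+\frac{2m}{\epsilon}.$$

*(ii) (Unknown parameters). For $m\ge2$, a learner given only $\mathcal H$, $\rho_U$ and $2m$ labels achieves*

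$$\mathbb E\,\mathcal L(\hat h)\le\Phi(\gamma,\beta)+C\sqrt{\frac{\ln(Nm)+\ln\ln(e+\beta)}{m}}.$$

***Remark* 4.** The dimension $d$ is paid for only in unlabeled instances. The lower bounds apply to an i.i.d. unlabeled sample of any size, because a learner that knows $\mu$ can simulate one.

## IV. Application

**Transferring a Clean Guarantee.** Call $\rho_X$ *$(m_0,\gamma)$-easy* if some learner that knows $\rho_X$ has expected risk at most $\gamma$ from $m_0$ labels, for every $h^*\in\mathcal H$. This captures any SSL method that has such a guarantee with clean unlabeled data.

**Corollary 2.** *Given $\mathcal H$ and $\mu$, one learner has expected risk at most $B\big(\Phi,\frac{m_0\ln K}{m+1}\big)$ on every $(m_0,\gamma)$-easy marginal $\rho_X\le\mu$. Conversely, if $\gamma>1/m_0$, then for no $m$ can a bound below $\min\{c,\Phi(\gamma-1/m_0,\beta)\}$ hold for all $\mathcal H$ and $\mu$.*

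**Clustered Targets.** Suppose the target instances split into $k$ cells, and every hypothesis is constant on each cell outside a set of total mass $\gamma$. Then $N\le K^k$. For $\gamma>0$, Theorem 1 gives risk $2\Phi$ from $O(k\ln K/\Phi)$ labels. The cells need not be known, and the number and geometry of the unknown categories are irrelevant.

**Size of the Effect.** Table I evaluates (1) at mismatch proportions used in the experiments of [1].

TABLE I: Limiting minimax risk, in percent.

| Mismatch proportion | 0% | 20% | 40% | 60% | 80% |
|---|---|---|---|---|---|
| $K=2$, $\gamma=0.1\%$ | 0.1 | 1.2 | 1.9 | 2.8 | 4.5 |
| $K=2$, $\gamma=1\%$ | 1.0 | 4.1 | 6.3 | 9.2 | 14.7 |
| $K=20$, $\gamma=1\%$ | 1.0 | 5.4 | 8.5 | 12.4 | 20.0 |
| Additive bound $\gamma+\beta$, $\gamma=1\%$ | 1.0 | 26.0 | 67.7 | vacuous | vacuous |

## V. Conclusions

The unavoidable invasion error is tied to the pseudo-labeling error by the quadratic law (2). Unlabeled data remain useful at every mismatch proportion below 100%, even when unknown categories cannot be identified. The price is a finer cover, which doubles the effective entropy exponent.

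**Limitations.** The results are information-theoretic: the learner comes from a minimax argument and is not claimed to be efficient. The lower bounds are worst-case over hypothesis classes, so a particular class can be easier.

## References

[1] P. Du, S. Zhao, P. Tan, Z. Sheng, Z. Gan, H. Chen, and C. Li, "Towards a theoretical understanding of semi-supervised learning under class distribution mismatch," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2025.

[2] L.-Z. Guo, Z.-Y. Zhang, Y. Jiang, Y.-F. Li, and Z.-H. Zhou, "Safe deep semi-supervised learning for unseen-class unlabeled data," in *ICML*, 2020.

[3] Y. Chen, X. Zhu, W. Li, and S. Gong, "Semi-supervised learning under class distribution mismatch," in *AAAI*, 2020.

[4] P. Du, S. Zhao, Z. Sheng, C. Li, and H. Chen, "Semi-supervised learning via weight-aware distillation under class distribution mismatch," in *ICCV*, 2023.

[5] S. Ben-David, T. Lu, and D. Pál, "Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning," in *COLT*, 2008.

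[6] G. M. Benedek and A. Itai, "Learnability with respect to fixed distributions," *Theoret. Comput. Sci.*, vol. 86, pp. 377–389, 1991.

[7] R. M. Dudley, S. R. Kulkarni, T. Richardson, and O. Zeitouni, "A metric entropy bound is not sufficient for learnability," *IEEE Trans. Inf. Theory*, vol. 40, pp. 883–885, 1994.

[8] M. Darnstädt, H. U. Simon, and B. Szörényi, "Unlabeled data does provably help," in *STACS*, 2013.

[9] A. Golovnev, D. Pál, and B. Szörényi, "The information-theoretic value of unlabeled data in semi-supervised learning," in *ICML*, 2019.

[10] S. R. Kulkarni and M. Vidyasagar, "Learning decision rules for pattern classification under a family of probability measures," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[11] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan, "Do PAC-learners learn the marginal distribution?" in *ALT*, 2025.

[12] G. M. Benedek and A. Itai, "Dominating distributions and learnability," in *COLT*, 1992.

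[13] M. Darnstädt and H. U. Simon, "Smart PAC-learners," *Theoret. Comput. Sci.*, vol. 412, 2011.

[14] S. Dughmi and A. F. Pour, "Relatively smart: A new approach for instance-optimal learning," arXiv:2603.01346, 2026.

[15] S. Dughmi and A. F. Pour, "Relatively smart II: Tractable or semi-supervised instance-optimal learning," arXiv:2609.10886, 2026.

[16] M. Charikar, J. Steinhardt, and G. Valiant, "Learning from untrusted data," in *STOC*, 2017.

[17] G. Blanc, "Robust learning with optimal error," arXiv:2604.02555, 2026.

[18] Y. Freund and R. E. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *J. Comput. Syst. Sci.*, vol. 55, pp. 119–139, 1997.

[19] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan, "Realizable learning is all you need," in *COLT*, 2022.

[20] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant, "A general lower bound on the number of examples needed for learning," *Inf. Comput.*, vol. 82, 1989.

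[21] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

## Appendix

### A. Proofs of Lemma 1 and Theorem 1

**Step 1: Reduction to a prior.** A learner maps a labeled sample and a test instance to a distribution on $\mathcal Y$. These maps form a compact convex set, on which the error in each scenario is affine and continuous.

It suffices to show that, for each finitely supported prior $\Pi$ on $\Theta$, the infimum of the average error is at most $B(\Phi,r)$. The minimax theorem then gives a learner for each finite subset of $\Theta$. The finite intersection property gives one for all of $\Theta$.

**Step 2: A posterior draw.** Draw $\theta\sim\Pi$, draw $\mathbf z=(z_0,\dots,z_m)$ from its law, and put $y_i=h_\theta(z_i)$. Draw $\theta'$ from the posterior given $\mathbf z$, conditionally independently of $\theta$. This posterior uses no labels. Note that $(\theta',\mathbf z)$ has the same law as $(\theta,\mathbf z)$.

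Fix $b>0$ and put $\lambda=(1+b)^2/(4b)$. With $\mathbf z_{-i}$ denoting $\mathbf z$ without coordinate $i$, define

$$q(x\mid\mathbf v)=\sum_{\vartheta}\Pi(\vartheta\mid\mathbf v)\,p_\vartheta(x\mid\mathbf v),\qquad w_i=\min\Big\{1,\ \lambda\,\frac{q(z_i\mid\mathbf z_{-i})}{\mu(z_i\mid\mathbf z_{-i})}\Big\}.$$

Predicting $g(z_i)$ with probability $w_i$, and a uniform label otherwise, has loss

$$\ell_i(g)=w_i\mathbf 1\{g(z_i)\ne y_i\}+c(1-w_i)\in[0,1].$$

Let $g^\circ=g_{\theta'}^{h_\theta}$, the member of the borrowed list that represents the true target. We claim that, for every $i$,

$$\mathbb E\,\ell_i(g^\circ)\le\lambda\gamma+cb\beta.\tag{8}$$

Condition on $\mathbf z_{-i}=\mathbf v$ and drop $\mathbf v$ from the notation. By Bayes' rule, the triple $(\theta,\theta',z_i=x)$ has probability

$$\Pi(\theta)\Pi(\theta')\,\frac{p_\theta(x)p_{\theta'}(x)}{q(x)}$$

when $q(x)>0$, and zero otherwise. Using $w_i\le\lambda q(x)/\mu(x)$, then (A1), then (A2), we get

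$$\mathbb E\big[w_i\mathbf 1\{g^\circ(z_i)\ne h_\theta(z_i)\}\big]\le\lambda\sum_{\theta,\theta'}\Pi(\theta)\Pi(\theta')\,p_{\theta'}\big(g_{\theta'}^{h_\theta}\ne h_\theta\big)\le\lambda\gamma.$$

Next let $u(x)=q(x)/\mu(x)\in[0,1]$ on the support of $\mu$. The identity

$$b(1-u)-u(1-\lambda u)=\lambda\Big(u-\frac{2b}{1+b}\Big)^2$$

shows that $u(1-\lambda u)_+\le b(1-u)$. Hence

$$\mathbb E(1-w_i)=\sum_x\mu(x)u(x)\big(1-\lambda u(x)\big)_+\le b\sum_x\big(\mu(x)-q(x)\big)\le b\beta.$$

This proves (8). Moreover,

$$\inf_{b>0}(\lambda\gamma+cb\beta)=\inf_{b>0}\Big[\frac\gamma2+\frac{\gamma}{4b}+b\Big(\frac\gamma4+c\beta\Big)\Big]=\Phi.\tag{9}$$

**Step 3: Aggregation.** We use the following guarantee [18, Theorem 2]. For at most $N$ experts with losses in $[0,1]$, and any $\eta>0$, the distributions $\pi_i(g)\propto\exp(-\eta\sum_{j<i}\ell_j(g))$ satisfy

$$\sum_i\sum_g\pi_i(g)\ell_i(g)\le\frac{\eta\min_g\sum_i\ell_i(g)+\ln N}{1-e^{-\eta}}.$$

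The learner inserts the test instance at a uniform position $J\in\{0,\dots,m\}$ among the labeled instances, forming $\mathbf z$. It draws $\theta'$ and takes $G_{\theta'}$ as its experts. It then draws $g\sim\pi_J$, and predicts $g(z_J)$ with probability $w_J$ and a uniform label otherwise. This uses only $\mathbf z$ and the labels $y_j$ with $j<J$.

By exchangeability, $(\theta,\mathbf z,\theta')$ has the law of Step 2 and is independent of $J$. So the error equals $\frac1{m+1}\mathbb E\sum_i\sum_g\pi_i(g)\ell_i(g)$.

Suppose $\mathbb E\min_g\sum_i\ell_i(g)\le(m+1)\phi$. Put $e^\eta=1+\tau$. Since $(1+\tau)\ln(1+\tau)\le\tau+\tau^2/2$, the error is at most

$$\phi\,(1+\tau/2)+r\,(1+1/\tau).\tag{10}$$

The infimum over $\tau>0$ is $B(\phi,r)$. By (8) and (9), $\phi$ can be taken arbitrarily close to $\Phi$. This proves Lemma 1.

For Theorem 1, take the i.i.d. scenarios allowed in (3), with $\mu(\cdot\mid\mathbf v)=\mu$. Uniform guessing gives the bound $c$. ∎

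### B. Proof of Lemma 2

(a) Let $g_\sigma(a,\xi)=\sigma_a$ and $g_\sigma(x_\circ)=0$. Use the list $\{g_\sigma,h_{i,\sigma}:\sigma\in\Sigma\}$. For $j\ne i$,

$$\rho_i(h_{j,\sigma}\ne g_\sigma)=tu\,(1-\psi(0))=c(1-\delta)\frac{t^2}{t+\beta}.$$

(b) The conditioning variables are independent of $i$. So the likelihood ratio of the true law with respect to the null law is

$$\frac1M\sum_{j=1}^M\prod_{l=1}^T\frac{\mathbf 1\{\xi_j^{(l)}=\zeta^{(l)}\}}{\nu(\zeta^{(l)})}.$$

Under the null law the $M$ summands are independent. Each has mean one and second moment $\prod_l\nu(\zeta^{(l)})^{-1}\le(K/(u(1-\delta)))^T$. The total variation distance is at most half the standard deviation of the ratio. ∎

### C. Proof of Theorem 2

As $M\to\infty$ with the other parameters fixed, Lemma 2(b) shows that a learner's errors in the two experiments differ by $o(1)$, uniformly over learners. We may therefore work in the null experiment. We also use that, for $\gamma>0$, the function $t\mapsto ct^2/(t+\beta)$ is increasing and equals $\gamma$ at $t_0=\Phi/c$.

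**The limit.** The lower bound is trivial if $\gamma=0$. Otherwise take $\delta=0$, $k=1$, $\Sigma=\{0\}$ and $t=\min\{1,t_0\}$. By Lemma 2(a), every $\rho_i$ has a $\gamma$-cover of size two. In the null experiment, the label of an active test instance is uniform and independent of everything observed. The error is thus at least $ct=\min\{c,\Phi\}$. Together with Theorem 1, this gives (5).

**The term $r$.** We use the classical construction of [20]. Take $k$ points of mass $\tau/k$, where $\tau\le\min\{1/2,k/m\}$. Add a target point of mass $1-\tau$ and an unknown point of $\mu$-mass $\beta$. Let $\mathcal H$ consist of the $2^k$ functions that are $\{0,1\}$-valued on the $k$ points and zero elsewhere. For a uniformly random target, every learner errs with probability at least $1/2$ on an unseen point among the $k$. Its risk is therefore at least

$$\frac\tau2\Big(1-\frac\tau k\Big)^m\ge\frac\tau2\,4^{-m\tau/k}\ge\frac\tau8.\tag{11}$$

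Taking $k=\lfloor\log_2N\rfloor$ and $\tau=r/2$ gives $\mathcal R_m\ge r/16$.

**The term $\sqrt{\Phi r}$.** Let $\gamma>0$. In the construction of Subsection III-C, take

$$k=\lfloor\log_K(N/2)\rfloor,\quad\Sigma=\mathcal Y^k,\quad\delta=\min\Big\{\frac12,\frac18\sqrt{\frac{k}{Kmt_0}}\Big\},\quad t=t_0\Big(1+\frac\delta2\Big).$$

Then $t\le1$, because $t_0\le4/5$. The cover has size at most $N$ and radius at most $(1-\delta)(1+\delta/2)^2\gamma\le\gamma$.

Condition on the test instance being active in block $a$. In the null experiment its variable $\zeta$ is independent of $\sigma$ and of the prediction $\hat y$. The error probability is therefore $(1-\delta)c+\delta\Pr(\hat y\ne\sigma_a)$.

If the training labels in block $a$ were replaced by uniform labels, $\Pr(\hat y\ne\sigma_a)$ would equal $c$. The Kullback–Leibler divergence from the original joint law of $\sigma$ and the observations to this modified law is

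$$\frac{mt}{k}\,\mathrm{KL}(\psi\,\|\,\mathrm{Unif})\le\frac{mt}{k}\,\chi^2(\psi\,\|\,\mathrm{Unif})=\frac{mt}{k}(K-1)\delta^2\le\frac1{32}.$$

Pinsker's inequality gives $\Pr(\hat y\ne\sigma_a)\ge c-1/8\ge3c/4$. Hence

$$\mathcal R_m\ge\Phi\,(1+\delta/2)(1-\delta/4)\ge\Phi\,(1+\delta/8)\ge\Phi+a_K\min\{\Phi,\sqrt{\Phi r}\}$$

for some $a_K>0$, since $k$ is at least a constant multiple of $\ln N$.

**Combination.** If $r\ge32\Phi$, then $\mathcal R_m\ge r/16\ge\Phi+r/32$, and $\sqrt{\Phi r}\le r$. Otherwise $\min\{\Phi,\sqrt{\Phi r}\}\ge\sqrt{\Phi r}/6\ge r/36$. Either case gives the lower bound in (6). The upper bound is Theorem 1. ∎

### D. Proof of Theorem 3

Put $\Lambda=\beta/\varepsilon_m$, $L=\ln(e+\Lambda)$, and

$$t_*=\Big(\frac{\beta^\alpha}{mL}\Big)^{\frac1{2\alpha+1}}=\varepsilon_m\Big(\frac{\Lambda^\alpha}{L}\Big)^{\frac1{2\alpha+1}}.$$

Choose $\Lambda_0\ge1$, depending only on $\alpha$, such that $\Lambda^\alpha\ge L$ whenever $\Lambda\ge\Lambda_0$. We repeatedly use $\Phi(\gamma,\beta)\le\gamma+\sqrt{\gamma\beta}$.

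**Case $\Lambda\le\Lambda_0$.** The right side of (7) has order $\varepsilon_m$. Theorem 1 with $\gamma=\varepsilon_m$ gives this upper bound, because $\Phi\le(1+\sqrt{\Lambda_0})\varepsilon_m$ and $r\le\varepsilon_m^{-\alpha}/m=\varepsilon_m$.

For the lower bound use (11) with $\tau=\varepsilon_m/2$ and $k=\lfloor\tau^{-\alpha}\rfloor\ge m\tau$. The entropy constraint holds: the zero function is a cover at radii at least $\tau$, and $\ln|\mathcal H|\le\tau^{-\alpha}$ handles smaller radii.

**Case $\Lambda>\Lambda_0$.** Now $t_*\ge\varepsilon_m\ge1/m$, and we must prove the order $\min\{1,t_*\}$. Put $\gamma=t_*^2/\beta$. Then

$$\gamma^{-\alpha}=mt_*L,\qquad \frac{t_*}{\gamma}=(\Lambda^{\alpha+1}L)^{\frac1{2\alpha+1}}\ge\sqrt\Lambda.\tag{12}$$

*Upper bound.* Assume $t_*\le1$, since otherwise there is nothing to prove. A direct use of Theorem 1 would lose a logarithm. We instead analyze a fine cover and aggregate over a coarse one.

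Let $\bar\gamma=t_*\Lambda^{-1/4}$, so that $\bar\gamma\ge\gamma\Lambda^{1/4}$ by (12). For each scenario take a minimum $\gamma$-cover $G_\theta$ and a minimum $\bar\gamma$-cover $\bar G_\theta$. Then

$$\ln|G_\theta|\le mt_*L,\qquad\ln|\bar G_\theta|\le mt_*L\Lambda^{-\alpha/4}\le C_\alpha mt_*.$$

By minimality, each $g\in G_\theta$ is within $\gamma$ of a hypothesis. It is therefore within $2\bar\gamma$ of some $\bar g\in\bar G_\theta$, under the marginal of $\theta$.

Follow Appendix A. Since $\Phi(\gamma,\beta)\le2t_*$, we can choose $b$ so that the right side of (8) is at most $3t_*$. Let

$$D=\max_{g\in G_{\theta'}}\#\{i:g(z_i)\ne\bar g(z_i)\}.$$

Because $(\theta',\mathbf z)$ has the law of $(\theta,\mathbf z)$, the $z_i$ are, given $\theta'$, i.i.d. from the marginal of $\theta'$. Each count is thus binomial with success probability at most $2\bar\gamma$. Take $\omega=1+\frac14\ln\Lambda\ge\max\{1,L/4\}$. Jensen's inequality and the binomial moment generating function give

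$$\mathbb ED\le\frac{\ln\mathbb Ee^{\omega D}}{\omega}\le\frac{mt_*L+2(m+1)\bar\gamma e^\omega}{\omega}\le(4+2e)(m+1)t_*.$$

Replacing $g^\circ$ by its coarse neighbor raises the total loss by at most $D$. So the best expert in $\bar G_{\theta'}$ has expected total loss at most $13(m+1)t_*$. Running Step 3 over $\bar G_{\theta'}$ and applying Step 1 yields risk at most $B(13t_*,C_\alpha t_*)=O(t_*)$.

*Lower bound.* Choose $\epsilon\in(0,1)$ with $5+3\ln(K/\epsilon)\le\epsilon^{-2\alpha}$. Use Subsection III-C with $\delta=0$, $k=1$, $\Sigma=\{0\}$, and

$$t=\epsilon\min\{1,t_*\},\qquad M=\big\lceil4(K/u)^{2mt+1}\big\rceil.$$

There is a cover of size two and radius $\gamma_1\le t^2/\beta\le\epsilon^2\gamma$. Since $\ln2\le1$, the entropy constraint holds at radii in $[\gamma_1,1]$.

Next, $1/u\le1+\Lambda/\epsilon$ and $2mt+1\le3mt_*$. By (12),

$$\ln M\le\ln5+3mt_*\big(\ln(K/\epsilon)+L\big)\le\epsilon^{-2\alpha}mt_*L\le\gamma_1^{-\alpha}.$$

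As $|\mathcal H|=M$, the constraint also holds at smaller radii.

By Markov's inequality, with probability at least $t/2$ the test instance is active and at most $2mt$ labeled instances are active. On this event the distance in Lemma 2(b) is at most $1/4$, so the error probability is at least $c-1/4\ge1/4$. Hence $\mathcal R_m^{(\alpha)}(\beta)\ge t/8$. ∎

### E. Proof of Theorem 4

(i) The learner shuffles the $n$ training instances and the test instance uniformly, and treats the $n+1$ positions as its domain. A scenario is a pair $(A,h)$, where $h\in\mathcal H$ and $A$ is a set of positions with two properties:

- $n+1-m\le(1+\beta)(|A|-m)$;
- some $N$ classifiers approximate every hypothesis with at most $(\gamma+\epsilon)(|A|-m)$ disagreements on $A$.

Its law is that of $m+1$ draws without replacement from $A$.

Given $m$ of the draws, the remaining one is uniform on $|A|-m$ positions. So (A1) holds when $\mu(\cdot\mid\mathbf v)$ puts mass $(1+\beta)/(n+1-m)$ on each position outside $\mathbf v$. Also (A2) holds with radius $\gamma+\epsilon$. The learner applies the rule of Lemma 1. That rule depends only on the finite set of patterns of $\mathcal H$ on the pool, so the learner is measurable.

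Let $A$ be the positions of the $s+1$ target draws. These draws are i.i.d. and independent of the rest. Hence, given $A$ and the shuffled pool, the labeled and test positions are drawn uniformly without replacement from $A$. The first property of $A$ holds by assumption. It remains to show that the second fails with probability at most $\epsilon$.

Fix a $\gamma$-cover $G$ under $\rho_X$ with $|G|\le N$. For each $g\in G$, the sets $\{h\ne g\}$ have VC dimension at most $d$. For such a family, $O((d+\ln(1/\delta'))/\epsilon^2)$ draws estimate all probabilities to within $\epsilon/2$, except with probability $\delta'$ [21, Theorem 6.8].

Take $\delta'=\epsilon/(2N)$ and a union bound over $G$. With probability at least $1-\epsilon$, every hypothesis disagrees with its representative at no more than $(\gamma+\epsilon/2)(s+1)$ positions of $A$. We may assume $\gamma+\epsilon\le1$, as otherwise the claim is trivial. Since $m\le\epsilon s/2$, this number is at most $(\gamma+\epsilon)(s+1-m)$.

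(ii) For $j\ge1$ and $k,l\in[m]$, put $\beta_j=e^{(j-1)/m}-1$ and define $\gamma_{jk}$ by $\Phi(\gamma_{jk},\beta_j)=k/m$. On the first $m$ labels, run the learner of Theorem 1 with parameters $(2^l,\gamma_{jk},\beta_j)$ and measure $(1+\beta_j)\rho_U$. On the other $m$ labels, select the candidate minimizing the empirical error plus

$$\Delta_j=\sqrt{\ln(2j^2m^3)/(2m)}.$$

By Hoeffding's inequality and a union bound, every empirical error is within its $\Delta_j$ of the true risk, except with probability $2/m$. So the expected risk exceeds that of any fixed candidate by at most $2\Delta_j+2/m$.

We may assume $\Phi\le1$, which gives $c\gamma(1+\beta)\le\gamma+\Phi(\Phi-\gamma)\le1$. Take the least $j$ with $\beta_j\ge\beta$. Then $j\le2m\ln(e+\beta)$ and $\beta_j-\beta\le2(1+\beta)/m$. Therefore

$$\Phi(\gamma,\beta_j)\le\Phi+\sqrt{c\gamma(\beta_j-\beta)}\le\Phi+\sqrt{2/m}.$$

Take the least $k$ with $k/m\ge\Phi(\gamma,\beta_j)$ and the least $l$ with $2^l\ge N$. If either does not exist, the claimed bound exceeds one for large $C$. Otherwise this candidate has expected risk at most $B(k/m,\,l\ln2/(m+1))\le\Phi+O(\sqrt{\ln(2N)/m})$. Adding $2\Delta_j+2/m$ finishes the proof. ∎

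### F. Proofs of the Corollaries

**Corollary 1.** i) Let a scenario be a joint law of instances and labels, with $h_\theta$ a best hypothesis and $\mathcal L^*_\theta$ its error. We have

$$\mathbf 1\{g(z_i)\ne y_i\}\le\mathbf 1\{g(z_i)\ne h_\theta(z_i)\}+\mathbf 1\{h_\theta(z_i)\ne y_i\}.$$

Since $\theta'$ and the weights ignore the labels, (8) holds with $\mathbb E\mathcal L^*_\theta$ added on the right. By (10), the infimum of the average excess risk is at most $\Phi+\sqrt{2(\Phi+1)r}+r$. Step 1 applies to the excess risk, which is also affine in the learner. Uniform guessing has excess risk at most $c$, and the noise-free lower bound still applies.

ii) In Appendix A, replace disagreement indicators by $\ell$, and the uniform guess by a minimizer $Q$. Then $w_i\ell(g(z_i),y_i)+c_\ell(1-w_i)$ bounds the loss, and the proof is unchanged.

For the lower bound, the minimax theorem gives a law $\psi$ on $\mathcal Y$ with $\min_{\hat y}\mathbb E_{y\sim\psi}\ell(\hat y,y)=c_\ell$. Let $y_0$ attain this minimum. Use this $\psi$ in Subsection III-C, with $k=1$ and $h_j=\xi_j$, giving the label $y_0$ to $*$ and to $x_\circ$.

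The constant $y_0$ and $h_i$ form a cover of radius $c_\ell t^2/(t+\beta)$. Lemma 2(b) holds with the least positive value of $\psi$ in place of $(1-\delta)/K$. The risk in the null experiment is at least $c_\ell t$. Take $t=\min\{1,\Phi/c_\ell\}$. ∎

**Corollary 2.** Following [19], draw $m_0$ instances from the scenario's marginal and fix the random seed of its clean learner. Run that learner on all $K^{m_0}$ labelings of these instances. This gives a random list $G_\theta$. The member $g_\theta^h$ obtained from the labels of $h$ is at expected distance at most $\gamma$ from $h$. In Appendix A, generate $G_{\theta'}$ with fresh randomness. Inequality (8) needs (A2) only in expectation, so the upper bound follows.

For the converse, use the first construction of Appendix C with radius $\gamma-1/m_0$. A learner that knows $\rho_i$ outputs $h_{i,0}$ if it fits the sample, and the zero function otherwise. If the target is $h_{i,0}$, its risk is zero. If the target is another hypothesis, at distance $x$ from $h_{i,0}$, its expected risk is at most $\gamma-1/m_0+x(1-x)^{m_0}\le\gamma$. So every $\rho_i$ is $(m_0,\gamma)$-easy, and the lower bound of Appendix C applies. ∎
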